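# A Short Proof of the Convergence Rate of a Modified Symmetric Rank-one Method with Finitely Many Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the multi-step convergence theorem of Modarres, Hassan and Leong for a modified symmetric rank-one (SR1) method in $n$ variables. Suppose that the iterates converge to a minimizer where the Hessian is positive definite and locally Lipschitz, that the Hessian approximations are eventually positive definite and bounded, and that only finitely many restarts occur. One matrix identity and a dimension count show that $p\ge n+1$ steps reduce a small error $e$ to $O(e^{p-n+1})$, which implies the known bound $O(e^{p/n})$. A separate argument removes the boundedness assumption. The condition on restarts is implicit in the original proof, and an example shows that it cannot be omitted.

**Keywords:** Quasi-Newton method, Symmetric rank-one update, Modified secant equation, Multi-step quadratic convergence.

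## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be twice differentiable. A quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n} f(x)$$

moves from $x_k$ along $d_k=-H_kg_k$, where $g_k=\nabla f(x_k)$ and $B_k=H_k^{-1}$ approximates the Hessian. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Building on Wei et al. (2006), Modarres et al. (2010, 2011) combined the SR1 update with the modified secant equation

$$B_{k+1}s_k=\tilde y_k,\qquad \tilde y_k=y_k+\frac{|\psi_k|}{s_k^Ts_k}\,s_k, \tag{1}$$

where $\psi_k=2(f(x_k)-f(x_{k+1}))+(g_k+g_{k+1})^Ts_k$.

Conn et al. (1991) analyzed the ordinary SR1 update for uniformly linearly independent steps. Khalfan et al. (1993) dispensed with independence. For bounded positive definite matrices and safeguarded denominators, they showed that the errors $e_k=\|x_k-x_*\|$ of a convergent run eventually satisfy

$$e_{k+p}\le C e_k^{p/n}\qquad(p\ge n+1). \tag{2}$$

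Theorem 1 of Modarres et al. (2010) is eq. (2) for the modified method. Its proof follows Khalfan et al., whose argument is the simplest earlier one known to us, and has three parts. An induction bounds the violation of old secant equations. An analysis of nearly dependent steps then finds, among any $n+1$ steps, one along which the Hessian error is $O(e_k^{1/n})$. Finally, such a step is shown to be fast.

We replace the first two parts by a single observation (Lemma 1). The signed sizes of $p$ consecutive updates form a diagonal matrix that is close to a matrix of rank at most $n$, so at most $n$ of the updates are large. This needs no induction and no analysis of the dependence among the steps. It also loses no $n$-th root, so the exponent $p/n$ becomes $p-n+1$.

The statement in Modarres et al. (2010) does not repeat two hypotheses of the lemmas on which it rests: the safeguarded update is used without restarts (their Lemma 1), and $\{B_k\}$ is bounded (their Lemma 2). Our Theorem 1 assumes finitely many restarts and bounded $\{B_k\}$. Remark 2 shows that eq. (2) can fail without the first hypothesis. Theorem 2, a supplement, shows that the second can be dropped.

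Several ingredients are borrowed. The identity in Lemma 1 is essentially a triangular factorization of the middle matrix in the compact SR1 representation of Byrd et al. (1994). For quadratic $f$ it expresses Wedderburn rank reduction (see Chu et al., 1995), which underlies the finite termination of SR1. The treatment of the unit step goes back to Dennis and Moré (1974). The supplement uses the trace as a potential, as in Byrd and Nocedal (1989) and, for SR1, Ye et al. (2021).

Section 2 recalls the algorithm, and Section 3 contains the proofs.

## 2. Description of algorithm

### The +MSR1 Algorithm of Modarres et al.

The parameters are $r\in(0,1)$, $L>0$ and $0<\delta_1<\delta_2<1$ with $\delta_1<\frac12$.

*Step 0.* Choose $x_0$, and put $H_0=I$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

*Step 2.* Trying $\alpha_k=1$ first, find $\alpha_k>0$ with

$$f(x_k+\alpha_kd_k)-f(x_k)\le\delta_1\alpha_kg_k^Td_k,\qquad \nabla f(x_k+\alpha_kd_k)^Td_k\ge\delta_2g_k^Td_k. \tag{3}$$

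*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, form $\tilde y_k$ by eq. (1), and let $w_k=s_k-H_k\tilde y_k$.

*Step 4.* If the three conditions

$$s_k^Ty_k\ge y_k^TH_ky_k, \tag{4}$$

$$|w_k^T\tilde y_k|\ge r\|w_k\|\,\|\tilde y_k\|, \tag{5}$$

$$\|H_k\|_\infty\le L \tag{6}$$

hold, put

$$H_{k+1}=H_k+\frac{w_kw_k^T}{w_k^T\tilde y_k}. \tag{7}$$

Otherwise *restart* with $H_{k+1}=\tilde\lambda_kI$, where

$$\tilde\lambda_k=\frac{s_k^Ts_k}{\tilde y_k^Ts_k}-\left\{\frac{(s_k^Ts_k)^2}{(\tilde y_k^Ts_k)^2}-\frac{s_k^Ts_k}{\tilde y_k^T\tilde y_k}\right\}^{1/2}.$$

*Step 5.* Increase $k$ by one and return to Step 1.

**Remark 1** Since the results are asymptotic, the stopping tolerance is zero and only infinite runs are considered. If $w_k=0$, eq. (7) means $H_{k+1}=H_k$. In all cases eq. (7) gives $H_{k+1}\tilde y_k=s_k$.

**Remark 2** With infinitely many restarts, eq. (2) can fail. Take $\delta_1=10^{-4}$, $\delta_2=0.9$, $r=3/4$ and

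$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}\left(\tfrac{27}{20},\tfrac{13}{20}\right),\qquad x_0=A^{-1}(1,3)^T.$$

Here $\tilde y_k=y_k$. Suppose that $H_k=I$ and that $g_k$ is parallel to $(\pm1,3)^T$, as is the case for $k=0$. Then

$$s_k^Ts_k:s_k^Ty_k:y_k^Ty_k=10:\tfrac{36}{5}:\tfrac{45}{8}.$$

It follows that the unit step satisfies eq. (3), that $|w_k^Ty_k|=\frac35\|w_k\|\|y_k\|$, and that $\tilde\lambda_k=\frac{25}{18}-\frac7{18}=1$. The method therefore restarts with $H_{k+1}=I$, and $g_{k+1}=\frac7{20}\operatorname{diag}(-1,1)g_k$. The situation repeats, so $B_k=I$ and $e_{k+1}=\frac7{20}e_k$ for all $k$.

## 3. Convergence Rate of +MSR1 Algorithm

We work under the following assumptions. The first four are those stated in Theorem 1 of Modarres et al. (2010), and the fifth is used in its proof.

- (i) The iterates lie in a compact convex set.
- (ii) $f$ has a unique minimizer $x_*$, the matrix $A=\nabla^2f(x_*)$ is positive definite, and $\nabla^2f$ is Lipschitz continuous near $x_*$.
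- (iii) $x_k\to x_*$.
- (iv) $B_k$ is positive definite for all $k\ge K_0$.
- (v) Only finitely many restarts occur.

Unmarked norms are Euclidean or spectral. Iteration indices are always taken sufficiently large, and the constants in $O(\cdot)$ do not depend on them. We use three routine consequences of Taylor's theorem.

**(a)** *$e_j=O(e_k)$ for all $j\ge k$, and so $\|s_j\|=O(e_j)$.* Indeed, $f(x_j)$ decreases by (iv) and eq. (3), and $f(x)-f(x_*)$ lies between two positive multiples of $\|x-x_*\|^2$ near $x_*$.

**(b)** *$\tilde y_j=y_j+O(\|s_j\|^2)=As_j+O(e_j\|s_j\|)$, and so $\|\tilde y_j\|$ and $\|s_j\|$ are comparable.* This follows from $y_j=\int_0^1\nabla^2f(x_j+ts_j)s_j\,dt$ and from the integration by parts

$$\psi_j=\int_0^1(2t-1)\,s_j^T\left[\nabla^2f(x_j+ts_j)-\nabla^2f(x_j)\right]s_j\,dt=O(\|s_j\|^3).$$

**(c)** *There is $\eta>0$ such that $\alpha_j=1$ whenever $\|d_j\|\le\eta$ and $|d_j^T(g_j+Ad_j)|\le\eta\|d_j\|^2$.* Under these conditions the numbers

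$$g_j^Td_j,\qquad f(x_j+d_j)-f(x_j),\qquad \nabla f(x_j+d_j)^Td_j,$$

divided by $d_j^TAd_j$, are within $O(\eta+e_j)$ of $-1$, $-\frac12$ and $0$. Since $\delta_1<\frac12$ and $\delta_2>0$, the unit step satisfies eq. (3) when $\eta$ is small.

The main step is the following lemma of linear algebra.

**Lemma 1** Let $E_0,\dots,E_p$ be symmetric $n\times n$ matrices. Suppose that for $0\le j<p$ there are unit vectors $u_j,q_j$ and a real number $\mu_j$ with

$$E_{j+1}=E_j+\mu_jq_jq_j^T,\qquad |u_j^Tq_j|\ge r,\qquad \|E_{j+1}u_j\|\le\varepsilon.$$

Then $|\mu_j|\le c\,\varepsilon$ for all but at most $n$ indices $j$, where $c$ depends only on $p$ and $r$.

**Proof 1** Let $U=[u_0,\dots,u_{p-1}]$ and $D=\operatorname{diag}(\mu_0,\dots,\mu_{p-1})$. Let $T$ be the lower triangular $p\times p$ matrix with $T_{il}=u_i^Tq_l$ for $l\le i$. Consider the symmetric matrix

$$N=U^TE_0U+TDT^T. \tag{8}$$

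For $i\ge j$,

$$N_{ij}=u_i^T\Big(E_0+\sum_{l\le j}\mu_lq_lq_l^T\Big)u_j=u_i^TE_{j+1}u_j.$$

Thus all entries of $N$ are at most $\varepsilon$ in modulus, and $\|N\|\le p\varepsilon$. The lower triangular matrices with $|T_{il}|\le1$ and $|T_{ii}|\ge r$ form a compact set of invertible matrices, so $\|T^{-1}\|\le\gamma$ for some $\gamma=\gamma(p,r)$.

Let $J$ be any set of $n+1$ indices. Since $U$ has only $n$ rows, some unit vector $z$ supported on $J$ satisfies $UT^{-T}z=0$. Eq. (8) then gives $Dz=T^{-1}NT^{-T}z$, and hence

$$\min_{j\in J}|\mu_j|\le\|Dz\|\le\gamma^2p\,\varepsilon.\qquad\square$$

The next lemma says that an iteration with a small update is a fast one.

**Lemma 2** Under Assumptions (i)-(v), $e_{j+1}=O(t_je_j)$, where $t_j=\|B_{j+1}-B_j\|+e_j$.

**Proof 2** By (a), it suffices to treat the indices for which $t_j$ is below a small fixed constant. Eq. (1) and (b) give $(A-B_j)s_j=O(t_j\|s_j\|)$. Dividing by $\alpha_j$ and using $B_jd_j=-g_j$, we get

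$$g_j+Ad_j=O(t_j\|d_j\|).$$

For small $t_j$ this implies $\|d_j\|=O(\|g_j\|)=O(e_j)$, and then $\alpha_j=1$ by (c). Therefore

$$A(x_{j+1}-x_*)=g_j+Ad_j+O(e_j^2)=O(t_je_j).\qquad\square$$

**Theorem 1** Let $\{x_k\}$ be generated by the +MSR1 Algorithm, let Assumptions (i)-(v) hold, and let $\{B_k\}$ be bounded. For each $p\ge n+1$ there are constants $C$ and $K_1$ such that

$$e_{k+p}\le Ce_k^{\,p-n+1}\le Ce_k^{\,p/n}\qquad\text{for all }k\ge K_1. \tag{9}$$

**Proof 3** Apply Lemma 1 to the updates $j=k,\dots,k+p-1$, with

$$E_j=H_j-A^{-1},\qquad u_j=\tilde y_j/\|\tilde y_j\|,\qquad q_j=w_j/\|w_j\|.$$

If $w_j=0$, take $q_j=u_j$ and $\mu_j=0$. Eq. (5) gives $|u_j^Tq_j|\ge r$, while (a) and (b) give

$$E_{j+1}u_j=\frac{s_j-A^{-1}\tilde y_j}{\|\tilde y_j\|}=O(e_k).$$

Hence $\|H_{j+1}-H_j\|=O(e_k)$ for at least $p-n$ of these indices. For each of them,

$$B_{j+1}-B_j=B_{j+1}(H_j-H_{j+1})B_j=O(e_k),$$

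so $e_{j+1}/e_j=O(e_k)$ by Lemma 2. For the other indices $e_{j+1}/e_j=O(1)$ by (a). Multiplying the $p$ ratios gives the first inequality in eq. (9). The second holds once $e_k\le1$, because $p-n+1-p/n=(p-n)(n-1)/n\ge0$. $\square$

**Corollary 1** Under the assumptions of Theorem 1, $e_{k+n+1}=O(e_k^2)$. In particular, the convergence is $(n+1)$-step $q$-superlinear and $2n$-step $q$-quadratic.

**Proof 4** Take $p=n+1$ and $p=2n$ in eq. (9). $\square$

**Remark 3** In their eq. (17), Modarres et al. (2010) use the update and its safeguard in the direct form

$$B_{j+1}=B_j+\frac{v_jv_j^T}{v_j^Ts_j},\qquad |v_j^Ts_j|\ge r\|v_j\|\|s_j\|,\qquad v_j=\tilde y_j-B_js_j.$$

If this holds for all large $j$ in place of Step 4, then eq. (9) follows from (i)-(iv) with no bound on $B_j$. Indeed, Lemma 1 with $E_j=B_j-A$, $u_j=s_j/\|s_j\|$ and $q_j=v_j/\|v_j\|$ gives $\|B_{j+1}-B_j\|=O(e_k)$ for $p-n$ indices directly, and the proof of Lemma 2 is unchanged. The same argument works with $y_j$ in place of $\tilde y_j$, which is the setting of Khalfan et al. (1993).

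The theorem of Modarres et al. is now proved under the hypotheses used in their paper, with either form of the safeguard. As a supplement, we show that the bound on $B_k$ is also unnecessary for the algorithm of Section 2. The conditions (4) and (6), unused so far, provide a substitute for Lemma 2.

**Theorem 2** Let $\{x_k\}$ be generated by the +MSR1 Algorithm under Assumptions (i)-(v). Then eq. (9) holds without assuming that $\{B_k\}$ is bounded, and moreover $e_{k+1}/e_k\to0$.

**Proof 5** Put $\Delta_j=\|H_{j+1}-H_j\|$ and $\sigma_j=\Delta_j+\|s_j\|$. In Proof 3, boundedness served only to pass from $\Delta_j=O(e_k)$ to $e_{j+1}/e_j=O(e_k)$. Both assertions therefore follow from

$$\sum_j\sigma_j<\infty\qquad\text{and}\qquad e_{k+1}=O(\sigma_ke_k). \tag{10}$$

By eq. (6), $\{H_j\}$ is bounded, so $d_j=O(e_j)$. Also $w_j=(H_{j+1}-H_j)\tilde y_j=O(\Delta_j\|s_j\|)$.

We first claim that $s_j-d_j=O(\Delta_je_j)$. This is trivial if $\alpha_j=1$, so let $\alpha_j\ne1$. Dividing the identity $-g_j^Ts_j=d_j^T\tilde y_j-g_j^Tw_j$ by $\alpha_j$ and using (b), we obtain

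$$-g_j^Td_j=d_j^TAd_j+O\left(e_j\|d_j\|^2+\Delta_je_j\|d_j\|\right). \tag{11}$$

Since the unit step was rejected, (c) forces $\|d_j\|=O(\Delta_je_j)$. Descent and strong convexity near $x_*$ give $\|s_j\|^2=O(-g_j^Ts_j)$, that is, $\|s_j\|\|d_j\|=O(-g_j^Td_j)$. By eq. (11), $\|s_j\|=O(\Delta_je_j)$ as well, which proves the claim.

The claim and (b) yield

$$d_{j+1}=(d_j-s_j)-(H_{j+1}-H_j)g_j+H_{j+1}(\tilde y_j-y_j)=O(\sigma_je_j).$$

Using the claim at $j+1$, we get $\|s_{j+1}\|=O(\sigma_je_j+\sigma_{j+1}e_{j+1})$. Thus, uniformly in $m>k$,

$$\sum_{j=k+1}^m\|s_j\|=O\Big(\sum_{j=k}^m\sigma_je_j\Big). \tag{12}$$

Next, if $w_j^T\tilde y_j\ge0$, then $\operatorname{tr}(H_{j+1}-H_j)=\Delta_j$. If $w_j^T\tilde y_j<0$, this trace is $-\Delta_j$. In that case eq. (4) and the relation $w_j^T\tilde y_j=s_j^Ty_j-y_j^TH_jy_j+O(\|s_j\|^3)$ show that $|w_j^T\tilde y_j|=O(\|s_j\|^3)$, and eq. (5) gives

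$$\Delta_j=\frac{\|w_j\|^2}{|w_j^T\tilde y_j|}\le\frac{|w_j^T\tilde y_j|}{r^2\|\tilde y_j\|^2}=O(\|s_j\|).$$

In both cases $\sigma_j=\operatorname{tr}(H_{j+1}-H_j)+O(\|s_j\|)$. The traces telescope and are bounded, so eq. (12) and (a) give

$$\sum_{j=k}^m\sigma_j\le C'+C'e_k\sum_{j=k}^m\sigma_j$$

with $C'$ independent of $k$ and $m$. Fixing $k$ with $C'e_k\le\frac12$ shows that $\sum_j\sigma_j<\infty$.

Finally, (iii), eq. (12) and (a) give

$$e_{k+1}\le\sum_{j>k}\|s_j\|=O(\sigma_ke_k)+O\Big(e_{k+1}\sum_{j>k}\sigma_j\Big).$$

The last term is at most $\frac12e_{k+1}$ for large $k$, and eq. (10) follows. $\square$

## 4. Conclusion

The multi-step rate of the modified SR1 method comes from a rank count: in a block of safeguarded updates of fixed length, at most $n$ can be much larger than the secant error. Under Assumptions (i)-(v), this gives $e_{k+p}=O(e_k^{p-n+1})$ for every $p\ge n+1$, and hence the rate stated by Modarres et al. Boundedness of $\{B_k\}$ shortens the proof but is not needed. With unrestricted restarts, the convergence may be only linear.
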